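# A SHORT PROOF OF THE GLIVENKO–CANTELLI THEOREM FOR BICOMPACT CLASSES

Claude

*Autonomous unpublished manuscript*

Salinetti and Wets proved that the empirical measures of an iid sequence in a locally compact separable metric space almost surely converge narrowly, and uniformly on every bicompact class of closed continuity sets. We obtain both assertions from the strong law of large numbers and one elementary inequality. The same argument bounds the limiting uniform error on any bicompact class by the supremum of the probabilities of the boundaries of its members.

**Keywords:** Glivenko–Cantelli theorem, narrow convergence, set convergence, bicompact class.

## 1. Introduction and setting

Let $E$ be a locally compact separable metric space with Borel field $\mathscr B$. Consider iid $E$-valued random variables $X^1,X^2,\dots$ on a probability space $(\Omega,\mathscr A,\mu)$, with common distribution $P$ and empirical measures

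$$P^\nu(A,\omega)=\frac1\nu\sum_{i=1}^{\nu}I_A\big(X^i(\omega)\big),\qquad A\in\mathscr B .$$

The Glivenko–Cantelli problem asks for which classes $\mathscr C\subset\mathscr B$ one has, almost surely (a.s.),

$$\sup_{C\in\mathscr C}|P^\nu(C,\omega)-P(C)|\to0. \tag{1.1}$$

Salinetti and Wets [10, theorem 4.2] showed that, a.s., the $P^\nu$ converge narrowly to $P$ and (1.1) holds for every *bicompact* class of closed sets with $P$-null boundaries. They treat measures as upper semicontinuous functions on the space of closed sets. Their proof rests on the equivalence of narrow convergence and hypo-convergence, a criterion for a.s. hypo-convergence, and a study of maximal elements in that space. See also [7].

There are two shorter classical routes. The first obtains narrow convergence from Varadarajan's theorem [12]. It then appeals to the theory of uniformity classes [3,9,11], and verifies by compactness that neighborhoods of the boundaries have uniformly small probability. A recent version for translates of a convex body, using the Prokhorov metric, is [8, lemma 2.11]. The second route covers $\mathscr C$ by finitely many small brackets [1,4,5] and treats narrow convergence separately.

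The proof below needs neither a prior theorem on narrow convergence nor a uniformity criterion, and it constructs no enlargements of sets and no finite covers. We enclose a single *sequence* of sets between fixed sets taken from the countable family to which the strong law has been applied. This gives one inequality. For a constant sequence it yields narrow convergence, and for a convergent sequence in $\mathscr C$ it yields (1.1).

The individual devices are classical. Applying the strong law to a countable family is the idea of [12], and the enclosure is a bracket as in [4,5]. Open sets contained in all late terms of a sequence occur in the proof of Rubin's mapping theorem [2, theorem 5.5]. The closest earlier result is Topsøe's characterization of uniformity classes by sequences of sets [11]. What is offered here is the combination that makes the intermediate theorems unnecessary.

Section 2 fixes the definitions. The inequality is proved in section 3 and applied to empirical measures in section 4.

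## 2. Preliminaries

We write cpl, int and bdry for complement, interior and boundary, and put

$$\operatorname{cont}P:=\{A\in\mathscr B\mid P(\operatorname{bdry}A)=0\}.$$

Probability measures $P^\nu$ converge *narrowly* to $P$ if $\int f\,dP^\nu\to\int f\,dP$ for every bounded continuous $f$.

Fix a countable base $B_1,B_2,\dots$ of open sets of $E$. Let $\mathscr U$ be the countable family of finite unions of the $B_i$, the empty union included.

For sets $A^\nu\subset E$, the upper limit $\operatorname{Ls}A^\nu$ is the closed set of points all of whose neighborhoods meet $A^\nu$ for infinitely many $\nu$. Thus

$$x\notin\operatorname{Ls}A^\nu\iff\text{some }B_i\ni x\text{ lies in }\operatorname{cpl}A^\nu\text{ for all large }\nu. \tag{2.1}$$

The lower limit is defined with "all but finitely many" in place of "infinitely many". Closed sets $F^\nu$ *converge* to $F$ if both limits equal $F$. This is convergence in a compact metrizable topology $\mathscr T$ on the family $\mathscr F$ of closed subsets of $E$ [6, section 1-2]. In particular, $\mathscr T$-compact classes are sequentially compact.

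**DEFINITION 2.1** [10]

A class $\mathscr C\subset\mathscr F$ is *bicompact* if it is $\mathscr T$-compact and $C^\nu\to C$ in $\mathscr C$ implies $\operatorname{cpl}(\operatorname{int}C^\nu)\to\operatorname{cpl}(\operatorname{int}C)$.

## 3. Uniform convergence of probability measures

In this section $P,P^1,P^2,\dots$ are nonrandom probability measures on $\mathscr B$ such that

$$\liminf_{\nu\to\infty}P^\nu(U)\ge P(U),\qquad\forall U\in\mathscr U. \tag{3.1}$$

**PROPOSITION 3.1**

Under (3.1), every sequence of Borel sets $A^\nu$ satisfies

$$\limsup_{\nu\to\infty}|P^\nu(A^\nu)-P(A^\nu)|\le P(L),\qquad L:=\operatorname{Ls}A^\nu\cap\operatorname{Ls}(\operatorname{cpl}A^\nu). \tag{3.2}$$

*Proof*

Let $U_k$ be the union of those sets among $B_1,\dots,B_k$ that lie in $A^\nu$ for all $\nu\ge k$. Define $V_k$ in the same way with $\operatorname{cpl}A^\nu$ in place of $A^\nu$. Then $U_k$ and $V_k$ are disjoint members of $\mathscr U$, and both increase with $k$. By (2.1), applied to the sets and to their complements, $U_k\cup V_k\uparrow\operatorname{cpl}L$.

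For $\nu\ge k$ we have $U_k\subset A^\nu\subset\operatorname{cpl}V_k$, and so

$$P^\nu(U_k)+P(V_k)-1\ \le\ P^\nu(A^\nu)-P(A^\nu)\ \le\ 1-P^\nu(V_k)-P(U_k).$$

By (3.1), the upper limit in (3.2) is therefore at most $1-P(U_k\cup V_k)$, which decreases to $P(L)$ as $k\to\infty$. □

**PROPOSITION 3.2**

Under (3.1), the $P^\nu$ converge narrowly to $P$, and every nonempty bicompact class $\mathscr C$ satisfies

$$\limsup_{\nu\to\infty}\ \sup_{C\in\mathscr C}|P^\nu(C)-P(C)|\ \le\ \sup_{C\in\mathscr C}P(\operatorname{bdry}C). \tag{3.3}$$

*Proof*

For a constant sequence $A^\nu=A$ we have $L=\operatorname{bdry}A$, so (3.2) gives $P^\nu(A)\to P(A)$ for all $A\in\operatorname{cont}P$. This is a familiar form of narrow convergence. Indeed, if $f:E\to[0,1]$ is continuous, the boundary of $\{f>t\}$ lies in $\{f=t\}$, which is $P$-null for all but countably many $t$. Bounded convergence then gives

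$$\int f\,dP^\nu=\int_0^1P^\nu(f>t)\,dt\to\int_0^1P(f>t)\,dt=\int f\,dP.$$

For (3.3), choose $C^\nu\in\mathscr C$ attaining the $\nu$th supremum on the left to within $1/\nu$. Pass to a subsequence along which these suprema tend to their upper limit and, by compactness, $C^\nu\to C\in\mathscr C$. Condition (3.1) still holds along it. Since $\operatorname{cpl}C^\nu\subset\operatorname{cpl}(\operatorname{int}C^\nu)$, bicompactness gives

$$\operatorname{Ls}C^\nu\cap\operatorname{Ls}(\operatorname{cpl}C^\nu)\subset C\cap\operatorname{cpl}(\operatorname{int}C)=\operatorname{bdry}C.$$

By (3.2), the left side of (3.3) is at most $P(\operatorname{bdry}C)$. □

## 4. The Glivenko–Cantelli type theorem

We return to the empirical measures of section 1.

**THEOREM 4.1**

Let $X^1,X^2,\dots$ be iid with distribution $P$ on a locally compact separable metric space $E$. There is a $\mu$-null set $N$ such that, for every $\omega\notin N$:

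(i) the measures $P^\nu(\cdot,\omega)$ converge narrowly to $P$;

(ii) they satisfy (3.3) for every nonempty bicompact class $\mathscr C$. In particular, they converge to $P$ uniformly on every bicompact class contained in $\mathscr F\cap\operatorname{cont}P$.

*Proof*

The family $\mathscr U$ is countable. By the strong law of large numbers, there is thus a null set $N$ outside which $P^\nu(U,\omega)\to P(U)$ for all $U\in\mathscr U$. Apply proposition 3.2 for each $\omega\notin N$. □

This contains [10, theorem 4.2] in full. One null set serves all classes at once, and no measurability of the supremum in (1.1) is needed.

The bound (3.3) can be attained with a positive right side. Let $P$ be Lebesgue measure on $E=[0,1]$, let $K$ be a nowhere dense compact set with $P(K)>0$, and let $\mathscr C$ consist of the closed subsets of $K$. This class is $\mathscr T$-closed and its members have empty interior. Hence it is bicompact, and the right side of (3.3) equals $P(K)$. The finite set $K\cap\{X^1(\omega),\dots,X^\nu(\omega)\}$ belongs to $\mathscr C$ and is $P$-null, while its empirical measure $P^\nu(K,\omega)$ tends a.s. to $P(K)$. So equality holds a.s. in (3.3).

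The proof also shows what each hypothesis is for. Independence serves only to give (3.1), which Birkhoff's theorem supplies equally for stationary ergodic observations. Proposition 3.1 asks nothing of $E$ beyond a countable base. Bicompactness and the condition on the boundaries serve only to extract, from each sequence in $\mathscr C$, a subsequence with $P(L)=0$. Any class of Borel sets with this last property therefore satisfies (1.1) outside the same null set, in any space with a countable base.
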